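\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Closed and open networks in random environment]
{Throughput of large closed queueing networks with fixed routing in
random environment: a sharp open-network approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{60K25, 60K37, 60E15, 90B15}
\keywords{Closed queueing network; Random environment; Autonomous
service; Fixed-population-mean method; Concentration inequality}

\begin{abstract}
The paper concerns single-class closed networks with $N$ units and
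fixed Markov routing in an arbitrary exogenous environment, for
example a semi-Markov one. A station gives autonomous service
according to an arbitrary timetable, or exponential service at a
time-dependent rate that is nondecreasing and concave in the queue
length. We cut the network and replace the returning flow by the
Poisson flow that keeps the mean population, given the environment,
equal to $N$. The mean of this flow gives the cumulative throughput
of the closed network with expected relative error at most
$8\sqrt{(\log N)/N}+31/N$. The bound does not depend on the number of
stations, the routing, the loads, the environment or the time
horizon, and its order, including the logarithm, is optimal. The
proof rests on an exponential inequality for the population of an
open network that contains no parameter of the network. For
client/server networks with autonomous clients we deduce, to the same
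accuracy, the largest throughput that any environment and timetables
with given mean rates can produce. No such uniform approximation
holds if the routing depends on the environment.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

We study a closed network in which $N$ identical units move among
finitely many stations according to a fixed routing matrix. Service
is either exponential, at a rate that is nondecreasing and concave in
the queue length, or autonomous in the sense of Borovkov
\cite{Borovkov}, that is, given at instants that do not depend on the
queue. The rates and the service instants are governed by an
exogenous random environment. The question is how many units pass a
given point of the network by time $T$.

For constant exponential rates, the long-run answer follows from the
product form of Gordon and Newell \cite{GN}. Large product-form
networks are analysed in \cite{MY} and \cite{ADW}. A random
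environment destroys the product form, except under special
constructions \cite{KDO}, and so does general autonomous service.

The usual substitute is a fluid limit. Kogan and Liptser \cite{KL}
obtained one for client/server networks, which consist of an
infinite-server station and $k$ single-server clients. Abramov
extended it to autonomous clients \cite{A00} and then to a
semi-Markov environment \cite{A08}, the starting point of the present
work. In these theorems the number of stations and the horizon are
fixed, and the capacities of the clients grow in proportion to $N$.
Work on the Poisson hypothesis \cite{RS}, \cite{RSV} allows many
stations and long times, but it treats mean-field topologies with
time-homogeneous service.

Whitt \cite{Whitt} studied another approach, the
fixed-population-mean method. One opens the network and chooses the
rate of a Poisson input so that the stationary mean population is
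$N$. He justified the method by limit theorems and bounds for
stationary Markovian networks. We prove that a time-dependent form of
it is valid without product form, stationarity or any scaling of the
parameters.

Let $F(T)$ be the number of entries into the closed network through a
fixed cut during $[0,T]$, including the $N$ initial entries. Let
$\mathcal E$ be the $\sigma$-field of the environment and the
timetables. Given $\mathcal E$, exactly one Poisson input keeps the
mean population of the opened network equal to $N$ at all times. Let
$g(T)$ be its mean on $[0,T]$. Our main result, Theorem
\ref{thm:main}, is that for $N\ge2$ and all $T\ge0$,
\begin{equation}\label{eq:intro}
\E\left[\left|\frac{F(T)}{g(T)}-1\right|\;\middle|\;\mathcal E\right]
\le\delta_N,\qquad \delta_N=8\sqrt{\frac{\log N}{N}}+\frac{31}{N}.
\end{equation}
There may be many more stations than units, and the bottlenecks may
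be critical, tied or moving. Theorem \ref{thm:sharp} shows that the
worst-case error has exactly the order $\sqrt{(\log N)/N}$, even as
$T\to\infty$. We know of no earlier error bound for this method that
covers time-dependent rates or general autonomous service.

The main tool is Theorem \ref{thm:exp}. If $X_t(h)$ is the population
at time $t$ of the open network with Poisson input of mean function
$h$, then
\[
\E\exp\{\theta X_t((1-\theta)h)\}\le\exp\{\theta\,\E X_t(h)\},
\qquad\theta<1.
\]
Thus a small change of the input absorbs the fluctuations of the
whole network, whatever its size and feedback.

Several ingredients are classical. The pathwise monotonicity of
networks is that of Shanthikumar and Yao \cite{SY} and Baccelli and
Foss \cite{BF}. Ranking the units is the second-class particle
coupling for zero-range processes; see Andjel \cite{Andjel}. The
passage from a bounded potential to exponential moments is the idea
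of Khas'minskii's lemma \cite{Kh}. For martingale proofs of Poisson
concentration see Wu \cite{Wu}.

Section \ref{sec:mot} gives the motivation and Section \ref{sec:def}
the definitions. Section \ref{sec:open} proves the exponential
inequality. Section \ref{sec:det} treats closed networks in a
deterministic environment, and Section \ref{sec:main} contains the
main theorem and its optimality. Client/server networks are the
subject of Section \ref{sec:appl}. Section \ref{sec:disc} shows why
the assumptions on routing and service are needed, and Section
\ref{sec:concl} concludes.

\section{Motivation}\label{sec:mot}

Consider a client/server system with many clients, each of which
holds only a few units and fails from time to time. In the fluid
equations of \cite{A08}, a client that has never been overloaded
holds no mass. But when $k$ is comparable with $N$, the short queues
together hold a fixed fraction of the population. Ignoring them can
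make the throughput wrong by a factor of two (Section
\ref{sec:num}). Moreover, the system runs for many cycles, and a
limit theorem on a fixed interval says nothing about accumulated
error.

With Poisson input the clients become independent queues, which can
be analysed one at a time. The approximation is useful if its error
is controlled without knowing the bottlenecks or the relaxation time
of the network. Inequality \eqref{eq:intro} gives such control.

\section{Definition of the network and of its open counterpart}
\label{sec:def}

Until Section \ref{sec:main} the environment is fixed, so all rates
and timetables are deterministic.

\subsection{The network}

\begin{defn}\label{def:net}
A \emph{network} consists of finitely many stations, a distribution
of the entry station, a substochastic routing matrix, and two
functions for each station $j$.

$\bullet$ The \emph{rate} $r_j(t,n)$ is Borel in $t$, and is
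nondecreasing and concave in $n\in\{0,1,\ldots\}$. Also
$r_j(t,0)=0$, and $r_j(\cdot,1)$ is locally integrable.

$\bullet$ The \emph{timetable} $b_j(t)\in\{0,1,\ldots,\infty\}$
vanishes outside a set of \emph{epochs} $t>0$. Every bounded interval
contains finitely many epochs.

If $Q_j$ is the queue length, station $j$ completes single services
at rate $r_j(t,Q_j(t-))$, and it completes $\min\{b_j(t),Q_j(t-)\}$
services at an epoch $t$. Each served unit is routed independently,
and it exits with the probability missing from row $j$.
\end{defn}

The choice $r_j(t,n)=\mu_j(t)\min(n,c_j)$, $1\le c_j\le\infty$, gives
a station with $c_j$ exponential servers. The choice $r_j=0$,
$b_j\in\{0,1\}$ gives the autonomous clients of \cite{A08}. A unit is
never served at the instant at which it reaches a station. We call
one network \emph{slower} than another if they have the same entry
distribution and routing, and $r_j\le r_j'$, $b_j\le b_j'$ for all
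$j$. Let $R$ be the sum of the measure $\sum_jr_j(t,1)\dd t$ and unit
atoms at the epochs.

In the \emph{closed network}, $N$ units enter at time $0$, and each
unit that exits enters again at once. We write $F(t)$ for the number
of entries in $[0,t]$. Any closed network with Markov routing whose
units start at one station has this form: cut it at the entrance of
that station.

A \emph{mean function} is a finite, nondecreasing, right-continuous
function $h$ on $[0,\infty)$ with $h(0-)=0$. We identify it with a
measure. In the \emph{open network with input $h$}, units enter at
the points of a Poisson process with mean measure $h$, so an atom of
$h$ produces a Poisson batch. Let $X_t(h)$ be the population at time
$t$, and let $m_t(h)=\E X_t(h)$.

\subsection{The pathwise construction}
Take an i.i.d.\ sequence of entry stations, the $n$th of which is
used at the $n$th entry. For each $j$, take an i.i.d.\ sequence of
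routing decisions, the $n$th of which is used at the $n$th completion
at $j$. Take also a unit Poisson measure on $(0,\infty)^2$ for each
$j$; its atom $(t,x)$ causes a completion if $x\le r_j(t,Q_j(t-))$.
All these objects are independent.

To every counting path $A$ of entries they assign a counting path
$\Psi A$ of exits. Since $r_j(t,n)\le nr_j(t,1)$, only finitely many
atoms matter in a bounded interval. The closed network satisfies
$F-\Psi F=N$.

\begin{lem}\label{lem:comp}
\textup{(i)} If a network is slower than a second one, and $A\le A'$
on $[0,t)$, then $\Psi A(t)\le\Psi'A'(t)$.

\textup{(ii)} In one network, if $A-\Psi A\le A'-\Psi A'$ at all
times, then $A\le A'$.
\end{lem}

\begin{proof}
Let $U_j$ and $I_j$ count the completions and the arrivals at $j$.
Then $I_j$ is a nondecreasing function of $A$ and the $U_i$. Suppose
that $U\le U'$ before $s\le t$. Then $I_j(s-)\le I_j'(s-)$. At an
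epoch,
\[
U_j(s)=\min\{U_j(s-)+b_j(s),\,I_j(s-)\}\le U_j'(s).
\]
At a Poisson atom only the case $U_j(s-)=U_j'(s-)$ matters. In that
case $Q_j(s-)\le Q_j'(s-)$, so a completion in the first network
forces one in the second. Induction over the events proves (i).

At a first time $t$ with $A(t)>A'(t)$, part (i) would give
$\Psi A(t)\le\Psi A'(t)$. This contradicts the hypothesis of (ii).
\end{proof}

\subsection{The construction with ranks}
Give the units distinct ranks. Let the unit that is $n$th in rank
among those at station $j$ complete service at rate
$r_j(t,n)-r_j(t,n-1)$, and at an epoch $t$ if $n\le b_j(t)$. Two
properties are immediate.

\smallskip
(R1) The total rates are unchanged. Hence the law of the queue
lengths and flows does not depend on the ranking, even if ranks are
assigned or changed according to the past.

\smallskip
(R2) A group of units that outranks all the others moves as if they
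were absent. Suppose its trajectories are given, with $z_j(t)$ of its
units at $j$. Then the others move in the \emph{residual network}
with rates and timetables
\[
r_j(t,z_j(t-)+n)-r_j(t,z_j(t-)),\qquad (b_j(t)-z_j(t-))^+.
\]
This is again a network in the sense of Definition \ref{def:net}. By
concavity, it becomes slower as $z$ increases.

\smallskip
We shall use the Mecke formula \cite{LP}: for a Poisson process
$\pi$ with mean measure $h$ and a function $H\ge0$,
\[
\E\sum_{x\in\pi}H(x,\pi)=\int\E H(x,\pi+\delta_x)\,h(\mathrm dx).
\]

\begin{lem}\label{lem:ray}
For mean functions $h_0$ and $h_1$, the function
$a\mapsto m_t(h_0+ah_1)$ is convex on $[0,\infty)$.
\end{lem}

\begin{proof}
Rank the units of $h_0$ first. Represent the others as the points
$(s,x)$, $x\le a$, of a Poisson process with mean measure
$h_1(\mathrm ds)\dd x$, with smaller $x$ ranking higher. By (R2) and
the Mecke formula,
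\[
m_t(h_0+ah_1)=m_t(h_0)+\int_0^a\!\int_{[0,t]}\kappa(s,x)\,
h_1(\mathrm ds)\dd x.
\]
Here $\kappa(s,x)$ is the probability that a single unit, entering at
$s$ the residual network left by the input $h_0+xh_1$, is present at
$t$. It is nondecreasing in $x$ by (R2) and Lemma \ref{lem:comp}(i).
\end{proof}

\subsection{The open counterpart}

\begin{defn}
The \emph{balanced input} is the mean function $g$ for which
\begin{equation}\label{eq:bal}
m_t(g)=N\quad\text{for all }t\ge0.
\end{equation}
\end{defn}

\begin{lem}\label{lem:exist}
The balanced input exists and is unique.
\end{lem}

\begin{proof}
Let $d(h)$ be the mean function of the exits under input $h$. Then
\eqref{eq:bal} reads $g=N+d(g)$. Write $\|\cdot\|_t$ for total
variation on $[0,t]$. We claim that
\[
\|d(h)-d(h')\|_t\le\int_{(0,t]}\|h-h'\|_{s-}\,R(\mathrm ds).
\]
If $h'\le h$ as measures, rank the units of $h'$ first. Then
$d(h)-d(h')$ is the mean exit measure of the other units. Their mean
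number at time $s-$ is at most $\|h-h'\|_{s-}$, and each is served
with intensity at most $R(\mathrm ds)$. For general $h,h'$, compare
both with the minimum of the two measures.

Hence the $n$th iterate of $h\mapsto N+d(h)$ has Lipschitz constant
at most $R((0,t])^n/n!$ for the norm $\|\cdot\|_t$. The contraction
principle completes the proof.
\end{proof}

Note that $g(t)\ge g(0)=N$.

\section{The population process in open networks}\label{sec:open}

A unit with a long itinerary can delay many others, so its influence
on the population has no uniform bound. However, the \emph{expected
remaining} influence is at most one at every moment, because the unit
can be demoted to the lowest rank. This gives an exponential tail.

\begin{lem}\label{lem:infl}
Fix $s\le t$. To an open network with input $h$, add a tagged unit of
highest rank that enters at time $s$. Let $\gamma$ be its trajectory,
let $X$ be the total population at time $t$, and put
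$\varphi=\E[X\mid\gamma]-m_t(h)$. Then $\varphi\ge0$,
$\E\varphi\le1$, and
\begin{equation}\label{eq:infl}
\E(e^{\theta\varphi}-1)\le\frac{\theta}{1-\theta}\,\E\varphi
\qquad\text{for all }\theta<1.
\end{equation}
\end{lem}

\begin{proof}
For $u\in[s,t]$, let the tagged unit follow $\gamma$ during $[s,u]$
and then be removed. Write $m_t(h)+B(u)$ for the resulting mean
number of untagged units at time $t$, given $\gamma$. Then $B(s)=0$
and
\[
\varphi=B(t)+\I\{\text{the tagged unit is present at }t\}.
\]
By (R2) and Lemma \ref{lem:comp}(i), $B$ is nondecreasing, so
$\varphi\ge0$. By (R2), $B(u)$ depends only on $\gamma$ on $[s,u)$.

Suppose that $(u,u']$ contains no epoch, and let $n$ be the number of
untagged entries by time $t$. The systems defining $B(u)$ and $B(u')$
differ only if a relevant Poisson atom falls in $(u,u']$. Hence
$B(u')-B(u)\le R((u,u'])\,\E n^2$. So $B$ is right-continuous, and it
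is continuous except at epochs.

Let $(\mathcal G_u)$ be the filtration of $\gamma$. Condition on
$\mathcal G_u$, and give the tagged unit the lowest rank after time
$u$. By (R1), the conditional mean of $X$ does not change. The
untagged units now contribute $m_t(h)+B(u)$, and the tagged unit
contributes at most one. Therefore
\begin{equation}\label{eq:pot}
\E[\varphi\mid\mathcal G_u]\le B(u)+1.
\end{equation}
In particular $\E\varphi\le1$. By right-continuity, \eqref{eq:pot}
holds at stopping times. Taking left limits gives, for fixed $u>s$,
\begin{equation}\label{eq:pot2}
\E[\varphi\mid\mathcal G_{u-}]\le B(u-)+1.
\end{equation}

Fix $x>0$ and let $\tau$ be the first $u\le t$ with $B(u)\ge x$. Put
$\tau=\infty$ if there is none. On $\{\tau\le t\}$ we have
$\varphi\ge x$. There are three cases.

$\bullet$ If $\tau\le t$ is not an epoch, then $B(\tau)=x$. By
\eqref{eq:pot}, the conditional mean of $\varphi-x$ on this event is
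at most one.

$\bullet$ For an epoch $u$, the event $\{\tau=u\}$ belongs to
$\mathcal G_{u-}$, and on it $\varphi-x\le\varphi-B(u-)$. The same
conclusion follows from \eqref{eq:pot2}.

$\bullet$ If $\tau=\infty$, then $\varphi<x+1$, so
$(\varphi-x)^+\le\I\{\varphi\ge x\}$.

Adding the cases gives $\E(\varphi-x)^+\le\Prob\{\varphi\ge x\}$. For
almost every $x$, the right side is minus the derivative of the left
side. Hence $\E(\varphi-x)^+\le e^{-x}\E\varphi$. Now
\eqref{eq:infl} follows from the identity
\[
e^{\theta\varphi}-1=\theta\varphi+\theta^2\int_0^\infty
e^{\theta x}(\varphi-x)^+\dd x.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:exp}
For every network of Definition \ref{def:net}, every mean function
$h$, all $t\ge0$ and all $\theta<1$,
\begin{equation}\label{eq:exp}
\E\exp\{\theta X_t((1-\theta)h)\}\le\exp\{\theta m_t(h)\}.
\end{equation}
\end{thm}

\begin{proof}
Put $L=h(t)$ and $s(v)=\inf\{s\ge0:h(s)\ge v\}$. Identify the units
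with the points of a Poisson process on $(0,L]$. The unit $v$ enters
at time $s(v)$, and smaller $v$ ranks higher. Points of rate $a$ then
produce the input $ah$ on $[0,t]$.

Let $\eta$ be a finite family of trajectories. Define $W(v,\eta)$ as
the number of members of $\eta$ present at $t$, plus the mean
population at $t$ of the residual network of $\eta$ fed by points of
rate \emph{one} in $(v,L]$. Let $\gamma$ be the trajectory of a
single unit entering this residual network at $s(v)$. Put
\[
\varphi(v,\eta,\gamma)=W(v,\eta+\gamma)-W(v,\eta),\qquad
\bar\varphi(v,\eta)=\E_\gamma\varphi(v,\eta,\gamma).
\]
This is the variable of Lemma \ref{lem:infl} for the residual
network. Conditioning on the first point after $v$ gives
\[
W(v,\eta)=e^{v-L}W(L,\eta)
+\int_v^Le^{v-w}\,[W(w,\eta)+\bar\varphi(w,\eta)]\dd w.
\]
So $W(\cdot,\eta)$ is absolutely continuous, with derivative
$-\bar\varphi(\cdot,\eta)$.

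Now let the actual points $v_1<v_2<\cdots$ have rate $1-\theta$.
Reveal them in this order, together with their whole trajectories
$\gamma_1,\gamma_2,\ldots$. Let $\eta_v$ be the family revealed up to
$v$, and put $V(v)=W(v,\eta_v)$. Then $V(L)=X_t((1-\theta)h)$ and
\[
V(v)=m_t(h)+\sum_{v_i\le v}\varphi(v_i,\eta_{v_i-},\gamma_i)
-\int_0^v\bar\varphi(w,\eta_w)\dd w.
\]
By (R2), each new trajectory has the conditional law used in
$\E_\gamma$. Compensating the jumps gives
\[
\E e^{\theta V(L)}-e^{\theta m_t(h)}
=\E\int_0^Le^{\theta V(v)}
\bigl[(1-\theta)\E_\gamma(e^{\theta\varphi}-1)
-\theta\bar\varphi\bigr]\dd v.
\]
All terms are integrable, since $V$ lies between $0$ and $L$ plus the
number of points. The bracket is nonpositive by \eqref{eq:infl}.
\end{proof}

By Lemma \ref{lem:ray}, $m_t(ah)\le am_t(h)$ for $a\le1$, and
$m_t(ah)\ge am_t(h)$ for $a\ge1$. Apply \eqref{eq:exp} to
$(1-\eps)h$ with $\theta=\eps$, to $(1+\eps)h$ with $\theta=-\eps$,
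and to $h$ with $\theta=-1$. For $0<\eps<1$, Markov's inequality
gives
\begin{align}
\Prob\{X_t((1-\eps)^2h)\ge N\}
&\le\exp\{\eps(1-\eps)m_t(h)-\eps N\},\label{eq:up}\\
\Prob\{X_t((1+\eps)^2h)\le x\}
&\le e^{-\eps^2x}\qquad\text{if }m_t(h)\ge x,\label{eq:low}\\
\Prob\{X_t(2h)=0\}&\le e^{-m_t(h)}.\label{eq:zero}
\end{align}

\section{Analysis of the closed network in a deterministic environment}
\label{sec:det}

We place $F$ between two Poisson processes, up to small corrections.
Over a long horizon, the population of the open network may cross the
level $N$ many times. We therefore bound the cost of these crossings
per unit of flow. Throughout, $g$ is the balanced input, and Poisson
inputs are independent of the objects that define $\Psi$.

\begin{prop}\label{prop:lower}
If $A$ is a Poisson process with any mean function $h$, then
\[
\E(A(T)-F(T))^+\le\int_{[0,T]}\Prob\{X_s(h)\ge N\}\,h(\mathrm ds).
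\]
\end{prop}

\begin{proof}
Examine the units of $A$ one by one, and admit a unit only if fewer
than $N$ admitted units are present. The admitted input has
population at most $N$, so it is at most $F$ by Lemma
\ref{lem:comp}(ii). Thus $(A(T)-F(T))^+$ is at most the number of
rejections.

To estimate this number, let the rejected units enter with ranks
below all admitted units. By (R2) the rejections keep their law. By
(R1) the total population is that of the open network with input $h$.
If a unit is rejected at $s$, then at least $N$ other units are
present at $s$. An extra entry at $s$ raises the population at $s$ by
exactly one, so the Mecke formula gives the bound.
\end{proof}

The other direction is harder. We shall insert units whenever the
population falls below $N$. This happens rarely, but an inserted unit
may find the network nearly empty and then be replaced very often. To
control this, let $f(s,t)$ be the mean number of entries during
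$[s,t]$ of a single unit that enters the empty network at $s$ and
re-enters at each exit. Then $1\le f(s,t)\le1+R((s,t])$. By Lemma
\ref{lem:comp}(ii), $f(s,t)$ is nonincreasing in $s$.

Write $g^\sigma(t)=g(t\wedge\sigma)$. We allow $\sigma=0-$, for which
$g^\sigma=0$.

\begin{lem}\label{lem:lone}
If $\sigma\le s\le t$ and $m_s(g^\sigma)\le N-1$, then
\[
f(s,t)\le7\,(g(t)-g(\sigma)).
\]
\end{lem}

\begin{proof}
Put $h=g-g^\sigma$ and let $u\ge s$. The input $g^\sigma$ has no
entries after $\sigma$, so $m_u(g^\sigma)\le N-1$. Since
$m_u(g^\sigma+h)=N$, Lemma \ref{lem:ray} gives
$m_u(g^\sigma+2h)\ge N+1$.

Now rank the units of $2h$ first. Every other unit present at $u$ was
present at $\sigma$, when the mean population was at most $N$. Hence
$m_u(g^\sigma+2h)\le m_u(2h)+N$. It follows that $m_u(2h)\ge1$, and
\eqref{eq:zero} gives
\begin{equation}\label{eq:idle}
\Prob\{X_u(4h)=0\}\le e^{-1},\qquad u\ge s.
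\end{equation}

Let $A$ be a Poisson process with mean function $4h$. Pass its units
through the network one at a time. That is, put $\xi_0=s$, let the
$n$th unit enter at $\tau_n=\inf\{u\ge\xi_{n-1}:A(u)\ge n\}$, and let
$\xi_n$ be its exit time. These times may be infinite.

Call $u$ \emph{idle} if $\xi_{n-1}\le u<\tau_n$ for some $n$. At an
idle time, all $A(u)$ units have exited. By Lemma \ref{lem:comp}(i),
the same is true when the units of $A$ enter without delay. So by
\eqref{eq:idle}, each $u\ge s$ is idle with probability at most
$e^{-1}$.

Put $\psi(u)=f(u,t)$ for $s\le u\le t$, and $\psi(u)=0$ for
$t<u\le\infty$. Since $\tau_n>t$ for $n>A(t)$, we have
\begin{equation}\label{eq:tele}
\psi(s)=\sum_{n\ge1}[\psi(\tau_n)-\psi(\xi_n)]
+\sum_{n\ge1}[\psi(\xi_{n-1})-\psi(\tau_n)].
\end{equation}
By the definition of $f$ and the strong Markov property, the $n$th
term of the first sum has mean $\Prob\{\tau_n\le t\}$. So this sum
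has mean at most $4h(t)$.

The second sum equals $\int_0^{\psi(s)}\I(E_y)\dd y$, where $E_y$ is
the event that $\psi(\tau_n)\le y<\psi(\xi_{n-1})$ for some $n$. The
set $\{u\ge s:\psi(u)>y\}$ is a deterministic interval $[s,c]$ or
$[s,c)$. In the first case, $E_y$ implies that $c$ is idle. In the
second, it implies that all times just before $c$ are idle. In both
cases $\Prob(E_y)\le e^{-1}$, by Fatou's lemma in the second.

Taking means in \eqref{eq:tele} gives
$(1-e^{-1})\psi(s)\le4h(t)$. Finally, $4/(1-e^{-1})<7$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $0<\eps<1$, and let $A$ be a Poisson process with mean function
$(1+\eps)^2g$. Then
\[
\E(F(T)-A(T))^+\le14Ne^{-\eps^2(N-1)}g(T).
\]
\end{prop}

\begin{proof}
Feed the network with $A$. Whenever the services and entries at some
instant leave fewer than $N$ units, insert just enough units to
restore $N$. The population up to time $T$ is at most $N+A(T)$, so
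there are finitely many events. Let $J(T)$ be the number of
insertions in $[0,T]$. By Lemma \ref{lem:comp}(ii), $F\le A+J$, and
it remains to bound $\E J(T)$.

Rank all Poisson units above all inserted units, and rank each kind
in order of entry. Put $t_{-1}=0-$, $t_0=0$ and
\[
t_{i+1}=\inf\{t\ge t_i:m_t(g^{t_i})\le N-1\}.
\]
On $[t_i,\infty)$, the function $t\mapsto m_t(g^{t_i})$ is
nonincreasing and right-continuous, and it starts at $N$. Hence
$t_{i+1}>t_i$. If $t_{i+1}$ is finite, then
$m_{t_{i+1}}(g^{t_i})\le N-1$, which forces $g(t_{i+1})-g(t_i)\ge1$.
So finitely many blocks $I_i=[t_i,t_{i+1})\cap[0,T]$ cover $[0,T]$.
Put $t_i'=t_{i+1}\wedge T$. Lemma \ref{lem:lone} with
$\sigma=t_{i-1}$ gives
\begin{equation}\label{eq:sum}
\sum_if(t_i,t_i')\le7\sum_i(g(t_i')-g(t_{i-1}))\le14g(T).
\end{equation}

Suppose an insertion occurs at $t\in I_i$. Then at most $N-1$ of the
Poisson units that entered by $t_i$ are present at $t$. By (R2),
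their number has the law of $X_t((1+\eps)^2g^{t_i})$. By
\eqref{eq:low}, this event has probability at most
$p=e^{-\eps^2(N-1)}$. These events increase with $t\in I_i$. Hence
the probability of any insertion in $I_i$ is at most $p$.

At most $N$ inserted units are present at a time. So we can let each
hold one of $N$ tickets from its entry to its exit. Fix a ticket and
a block. Let $\tau_1<\tau_2<\cdots$ be the times from $t_i$ on at
which the ticket is issued, and let $\xi_n\le\tau_{n+1}$ be the times
at which it is returned. Put $\psi(u)=f(u,t_i')$ for $u\le t_i'$ and
$\psi(u)=0$ otherwise.

The unit inserted at $\tau_n$ does not affect the units that outrank
it. Given the past and their trajectories, it moves as a single unit
in a residual network. By Lemma \ref{lem:comp}(i), it exits
stochastically later than it would from the empty network. Therefore
\[
\E[\psi(\tau_{n+1})\mid\text{past at }\tau_n]
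\le\E[\psi(\xi_n)\mid\text{past at }\tau_n]
\le\psi(\tau_n)-\I\{\tau_n\le t_i'\}.
\]
Sum over $n$ on the event $\{\tau_1\in I_i\}$, which has probability
at most $p$. This shows that the ticket is issued in $I_i$ at most
$pf(t_i,t_i')$ times on average. Summing over the tickets and the
blocks, and using \eqref{eq:sum}, gives $\E J(T)\le14Npg(T)$.
\end{proof}

\section{The main theorem on the throughput of networks in random
environment}\label{sec:main}

Let the rates and timetables now be random and measurable with
respect to a $\sigma$-field $\mathcal E$. We call the environment
\emph{exogenous} if, given $\mathcal E$, the network evolves as in
Definition \ref{def:net}. The entry distribution and the routing stay
constant in time.

For example, the rates may be functions of a semi-Markov process, and
the epochs may be generated by stationary ergodic sequences, as in
\cite{A08}. No stationarity is required, and the rates and timetables
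of different stations may depend on each other in any way. The
balanced input $g$ is computed for each realization. It is
$\mathcal E$-measurable, being the limit of the iteration in Lemma
\ref{lem:exist}.

\begin{thm}\label{thm:main}
Consider a closed network of Definition \ref{def:net} with $N\ge2$
units in an exogenous environment. For every $T\ge0$, almost surely,
\begin{equation}\label{eq:main}
\E\bigl[\,|F(T)-g(T)|\bigm|\mathcal E\bigr]
\le\left(8\sqrt{\frac{\log N}{N}}+\frac{31}{N}\right)g(T),
\end{equation}
and for every $0<\eps<1$,
\begin{equation}\label{eq:tail}
\Prob\bigl\{|F(T)-g(T)|\ge5\eps g(T)\bigm|\mathcal E\bigr\}
\le\frac{16N}{\eps}\,e^{-\eps^2N/9}.
\end{equation}
\end{thm}

\begin{proof}
Fix the environment, and omit the argument $T$. Let $A^\pm$ be
Poisson processes with mean functions $(1\pm\eps)^2g$. Propositions
\ref{prop:lower} and \ref{prop:upper}, together with \eqref{eq:up},
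give
\begin{equation}\label{eq:sand}
\E(A^--F)^+\le e^{-\eps^2N}g,\qquad
\E(F-A^+)^+\le14Ne^{-\eps^2(N-1)}g.
\end{equation}
Put $\ell=(\log N)/N\le1/e$. A Poisson variable $A$ satisfies
$\E(A-\E A)^+=\E(\E A-A)^+\le\frac12\sqrt{\E A}$. Also
$\sqrt g\le g/\sqrt N$. Take $\eps=\sqrt\ell$ in the first inequality
of \eqref{eq:sand} and $\eps=\sqrt{2\ell}$ in the second. Since
$14e^{2\ell}\le30$, we obtain
\begin{align*}
\E(g-F)^+&\le\Bigl(2\sqrt\ell+\frac1{2\sqrt N}+\frac1N\Bigr)g,\\
\E(F-g)^+&\le\Bigl(2\sqrt{2\ell}+2\ell+\frac1{\sqrt N}
+\frac{30}N\Bigr)g.
\end{align*}
Adding these gives \eqref{eq:main}, because $2\ell\le1.22\sqrt\ell$
and $1.5/\sqrt N\le1.81\sqrt\ell$.

If $|F-g|\ge5\eps g$, then one of $A^--F$, $F-A^+$, $\E A^--A^-$ and
$A^+-\E A^+$ is at least $\eps g$. For the first two, use
\eqref{eq:sand} and Markov's inequality. By Bernstein's inequality
for Poisson variables, each of the last two events has probability at
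most $e^{-\eps^2g/9}$. The total is at most
$(14N+3)\eps^{-1}e^{-\eps^2N/9}$, which gives \eqref{eq:tail}.
\end{proof}

Since the bound does not depend on $T$, it also applies to the
long-run throughput. One might expect the logarithm to be an artefact
of the proof. The next theorem shows that it is necessary.

\begin{thm}\label{thm:sharp}
For all sufficiently large $N$, there is a cyclic network of
Definition \ref{def:net}, with deterministic periodic rates and
timetables, for which
\[
\liminf_{T\to\infty}\frac{g(T)-\E F(T)}{g(T)}
\ge\frac1{15}\sqrt{\frac{\log N}{N}}.
\]
\end{thm}

\begin{proof}
Put $k=\lfloor N^{1/4}\rfloor$, $d=\lfloor N/(8k)\rfloor$ and
$n_i=(2k-i)d$ for $1\le i\le k$. For large $N$ we have
$N/9\le n_i\le N/4$. Units enter at station $0$, visit
$1,\ldots,k$ in turn, and exit. To \emph{clear} a station means to
give it an epoch with $b=\infty$. A period consists of the following
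successive operations, and there is no other service.

\begin{enumerate}
\item Clear station $0$.
\item For $i=1,\ldots,k$ in turn, run station $i$ as a single
exponential server with integrated rate $n_i$.
\item Give station $0$ an epoch with $b=n_k$, called epoch $k$. Then,
for $i=k-1,\ldots,1$, clear stations $i+1,\ldots,k$ in order and give
station $0$ an epoch with $b=d$, called epoch $i$.
\item Clear stations $1,\ldots,k$ in order.
\end{enumerate}

At the start of a period all units are at station $0$. Let $K$ be
their number. The numbers $C_i$ of potential services in (2) are
independent Poisson variables with means $n_i$. The number of exits
in the period before epoch $i$ is $Z_i=\min(K,C_1,\ldots,C_i)$. Let
$Y_i$ be the number of entries between operation (1) and epoch $i$.
Then station $0$ serves
\[
H=n_1-\max_i(n_i-Y_i)^+
\]
units in (3), and the period has $K+H$ exits.

In the closed network, $K=N$ and $Y_i=Z_i\le C_i$. By the
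Berry--Esseen theorem, for large $N$,
\[
\Prob\{C_i\le n_i-\tfrac12\sqrt{n_i\log N}\}\ge N^{-1/7}.
\]
Since $kN^{-1/7}\to\infty$, one of these independent events occurs
with probability tending to one. Hence
$\E H\le n_1-\frac17\sqrt{N\log N}$ for large $N$.

In the open network with balanced input, $\E K=N$. Operation (4)
produces at least $N-n_1\ge3N/4$ exits on average, and hence a
Poisson number of entries with at least that mean. So in every period
$K$ dominates a Poisson variable with mean $3N/4$. Since $d^2/N$ has
order $\sqrt N$, Chernoff bounds give, for large $N$,
\[
0\le n_i-\E Z_i\le\E(C_i-K)^++\sum_{l<i}\E(C_i-C_l)^+\le1.
\]
The $Y_i$ are now values of a single Poisson process, with
$\E Y_i=\E Z_i\le N$. Doob's inequality gives
$\E\max_i|Y_i-\E Y_i|\le2\sqrt N$. Hence $\E H\ge n_1-3\sqrt N$.

In each period, therefore, $g$ increases by at most $2N$, while
$g-\E F$ increases by at least $\frac17\sqrt{N\log N}-3\sqrt N$. The
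theorem follows.
\end{proof}

\section{Application: client/server networks with any number of
autonomous clients}\label{sec:appl}

\subsection{Formulation of the problem}
Consider the network of \cite{A08} with fixed routing. Units enter an
infinite-server station with $r_0(t,n)=\lambda(t)n$. They then go to
client $j$ with probability $p_j>0$, $j=1,\ldots,k$, and return.
Client $j$ serves one unit, if it has one, at each point of a simple
counting process $S_j$. The function $\lambda$ and the processes
$S_j$ form the environment. Suppose that almost surely
\begin{equation}\label{eq:rates}
\frac1T\int_0^T\lambda(t)\dd t\to\bar\lambda,\qquad
\frac{S_j(T)}T\to\mu_j,
\end{equation}
where the limits are positive finite constants. How large can the
throughput be?

For single open queues, regularity is known to be best; see Rolski
\cite{Rolski} on Ross's conjecture and Hajek \cite{Hajek}. In a
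closed network one could hope to gain by coordinating the server
station with the timetables of the clients. We show that any such
gain is asymptotically negligible, uniformly in $k$.

\subsection{Solution of the problem}
In the open network, units pass through the server station
independently. Let $y(t)$ be its mean content under the balanced
input, and put $G(t)=\int_0^t\lambda y\dd s$. The clients receive
independent Poisson flows with mean functions $p_jG$. Thus
\eqref{eq:bal} becomes a single equation for $G$:
\begin{equation}\label{eq:scalar}
\begin{aligned}
G'(t)&=\lambda(t)y(t),\qquad y(t)=N-\sum_{j=1}^kq_j(t),\\
q_j(t)&=\E\sup_{0\le s\le t}
\bigl\{\Pi\bigl(p_j[G(t)-G(s)]\bigr)-S_j(t)+S_j(s)\bigr\}.
\end{aligned}
\end{equation}
Here $\Pi$ is a unit Poisson process, the expectation is over $\Pi$
only, and $g=G+y$. Replacing $\Pi(x)$ by $x$ and each $S_j$ by a
linear function gives the fluid equation of \cite{A08}.

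\begin{thm}\label{thm:best}
Let $N\ge2$, and let $\Theta\in(0,\min_j\mu_j/p_j)$ be the root of
\begin{equation}\label{eq:root}
\frac{\Theta}{\bar\lambda}
+\sum_{j=1}^k\frac{p_j\Theta}{2(\mu_j-p_j\Theta)}=N.
\end{equation}
In every exogenous environment satisfying \eqref{eq:rates}, almost
surely,
\[
\limsup_{T\to\infty}\frac{\E[F(T)\mid\mathcal E]}{T}
\le(1+\delta_N)\Theta.
\]
If $\lambda$ is constant and the epochs of each client are equally
spaced, with independent uniform phases, then
$\E F(T)\ge(1-\delta_N)\Theta T$ for all $T$.
\end{thm}

\begin{proof}
\emph{A convex function.} For independent Poisson variables
$\zeta_n$ with means $x_n$, put
\[
\Sigma_i=\sum_{n=i}^L(\zeta_n-1),\quad
W=\max(0,\Sigma_1,\ldots,\Sigma_L),\quad w_L(x_1,\ldots,x_L)=\E W.
\]
The function $w_L$ is nondecreasing. It is also convex. This is an
instance of the concavity of Poisson averages of matroid ranks
\cite{DRY}, and it can be checked directly.

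Let $\Delta_a=W-\max_{i\le a}\Sigma_i$, which is nonincreasing in
$a$. Adding one to $\zeta_a$ raises $W$ by $\I\{\Delta_a=0\}$. For
$a\le b$, adding one to $\zeta_a$ and one to $\zeta_b$ raises $W$ by
$\max(0,2-\Delta_a,1-\Delta_b)$. The second difference is therefore
$\I\{\Delta_a=1\}\I\{\Delta_b=1\}$. Its mean is the Hessian of $w_L$,
which is thus positive semidefinite.

As $L\to\infty$, $w_L(\rho,\ldots,\rho)$ increases to the stationary
mean of the recursion $W\mapsto(W+\zeta-1)^+$. This mean is
$\rho^2/(2(1-\rho))$ for $\rho<1$, and the limit is infinite for
$\rho\ge1$.

\emph{The upper bound.} By Theorem \ref{thm:main} and $g\le G+N$, it
suffices to prove $\nu\le\Theta$ whenever $G(T)/T\to\nu>0$ along a
sequence $T\to\infty$. By \eqref{eq:scalar} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:energy}
NG(T)=\int_0^T\lambda y^2\dd t+\sum_j\int_0^Tq_j\dd G
\ge\frac{G(T)^2}{\int_0^T\lambda\dd t}+\sum_j\int_0^Tq_j\dd G.
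\end{equation}
Fix $j$ and put $M=S_j(T)$. Let $W_n$ be the queue just after the
$n$th epoch. Let $x_n$ be the mean number of arrivals since the
previous epoch (since time $0$ for $n=1$), with $x_n=0$ for $n\le0$.

The quantity $p_j\int_0^Tq_j\dd G$ is the mean sum of the queue
lengths found by arrivals. Each downward step to a level is preceded
by its own upward step from that level. Hence
\[
p_j\int_0^Tq_j\dd G\ge\sum_{n=1}^M\E W_n
\ge\sum_{n=1}^Mw_L(x_{n-L+1},\ldots,x_n).
\]
Since $q_j\le N$, the mean number of arrivals between consecutive
epochs is at most $N$. So the average over $n$ of each argument of
$w_L$ is at least $(p_jG(T)-LN)/M$. Apply Jensen's inequality, let
$T\to\infty$, and then let $L\to\infty$. With $\rho_j=p_j\nu/\mu_j$,
we find that $\rho_j<1$ and
\[
\liminf\frac1T\int_0^Tq_j\dd G\ge\frac{\nu\rho_j}{2(1-\rho_j)}.
\]
Now \eqref{eq:energy} gives
$N\ge\nu/\bar\lambda+\sum_j\rho_j/(2(1-\rho_j))$, so $\nu\le\Theta$.

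\emph{The lower bound.} Put $h(t)=\Theta t$ and
$\rho_j=p_j\Theta/\mu_j$. Let $u_j$ be the elapsed fraction of the
current spacing of client $j$ at time $t$. The $u_j$ are independent
and uniform on $[0,1]$. Given the phases, comparison with the network
started in the infinite past yields
\[
m_t(h)\le\frac\Theta{\bar\lambda}
+\sum_j\Bigl(\frac{\rho_j^2}{2(1-\rho_j)}+\rho_ju_j\Bigr)
=N+\sum_j\rho_j\bigl(u_j-\tfrac12\bigr).
\]
By \eqref{eq:root}, $\sum_j\rho_j^2\le2N$. Averaging \eqref{eq:up}
over the phases and using Hoeffding's lemma gives
$\Prob\{X_t((1-\eps)^2h)\ge N\}\le e^{-3\eps^2N/4}$. Take
$\eps^2=(\log N)/N$. Proposition \ref{prop:lower} gives
$\E F(T)\ge(1-2\eps-N^{-3/4})\Theta T\ge(1-\delta_N)\Theta T$.
\end{proof}

\subsection{Numerical calculation}\label{sec:num}
Let $k=N$, $p_j=1/N$ and $\bar\lambda=\mu_j=1$. With $\Theta=xN$,
equation \eqref{eq:root} reads $x+x/(2(1-x))=1$, so $x=1/2$. The best
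attainable throughput is thus asymptotically $N/2$. The fluid
equation with constant rates, if used in this regime, gives $N$. For
$N=10^6$ we have $\delta_N<0.03$. The constants in $\delta_N$ have
not been optimized.

\section{Discussion of the assumptions}\label{sec:disc}

\subsection{The service mechanism}
Theorem \ref{thm:main} does not extend to ordinary servers with
arbitrary i.i.d.\ service times. Take one such server, with service
time $2$ with probability $\beta$ and $0$ otherwise. Then $F(1)-N$ is
geometric. For fixed $N$, $\beta F(1)$ converges in law to an
exponential variable as $\beta\to0$. So no deterministic number
approximates $F(1)$ with small relative error.

\subsection{Routing that depends on the environment}
In \cite{A08} the probabilities $p_j$ may change with the
environment. Then Lemma \ref{lem:comp} fails, and no bound uniform in
the horizon is possible in our class of networks. Take an entry
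station and three clients, of which the third never serves. Repeat
the following period.

\begin{enumerate}
\item Clear the entry station into client 1, and give client 1 an
epoch with $b=N$.
\item Clear the entry station into client 2, and clear client 1.
\item Clear the entry station into client 3, and clear client 2.
\end{enumerate}

The closed network has $2N$ exits in every period, and it never uses
client 3. In the open network, if a period starts with a Poisson
number of units of mean $x$ at the entry station, the next one starts
with mean $\E\min(\Pi(x),N)<x$. These means decrease to $0$, so
$g(T)/F(T)\to0$.

On bounded horizons, however, the open counterpart remains accurate
for the full model of \cite{A08}, even at the level of queue lengths.
Let $p_j$ depend on $t$ in the network of Section \ref{sec:appl}, and
fix the environment. The proof of Lemma \ref{lem:exist} does not use
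constancy of the routing. So there are independent queues $Q_j'$,
with Poisson arrival rates $\lambda p_jy$, such that
$y=N-\sum_j\E Q_j'$. Put $\Lambda(t)=\int_0^t\lambda\dd s$.

\begin{prop}
The client queues $Q_j$ of the closed network can be coupled with the
$Q_j'$ so that, for every $k$ and $t$,
\[
\E\sum_{j=1}^k|Q_j(t)-Q_j'(t)|
\le\sqrt N\,\bigl(\Lambda(t)+\Lambda(t)^{3/2}\bigr).
\]
\end{prop}

\begin{proof}
Obtain the two arrival flows of each client by thinning one Poisson
measure. Unmatched arrivals then have total rate $\lambda|Q_0-y|$,
where $Q_0$ is the content of the server station. Let $D$ count the
departures from all clients in the closed network, and put
\[
z(t)=Ne^{-\Lambda(t)}+\int_{(0,t]}e^{\Lambda(s)-\Lambda(t)}\dd D(s).
\]
Define $z'$ in the same way from the $Q_j'$, so that $\E z'=y$.

The difference $z-Q_0$ is the integral of the same kernel against the
compensated departures from the server station. Hence
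$\E(z-Q_0)^2\le N/2$. One extra arrival adds at most one departure
instant and leaves the others unchanged, so it changes $z'$ by at
most one. By the Poisson Poincar\'e inequality \cite{LP}, the
variance of such a functional is at most the mean number of points.
Thus $\operatorname{Var}z'\le N\Lambda$.

Put $V=\sum_j|Q_j-Q_j'|+|z-z'|$. An unmatched departure lowers the
sum by one and raises the last term by at most one. Between epochs,
the drift of $V$ is at most
\[
\lambda|Q_0-y|-\lambda|z-z'|\le\lambda(|Q_0-z|+|z'-y|).
\]
Taking means and integrating completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For single-class networks with fixed routing and with autonomous or
concave exponential service, a large population alone makes the
closed model and its open counterpart agree on the throughput. The
open input has to be computed for the given realization of the
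environment. The worst-case relative error has the exact order
$\sqrt{(\log N)/N}$. The uniform statement concerns the throughput;
it does not assert that individual queues have similar laws at all
times.

Two questions remain open. The example of Theorem \ref{thm:sharp}
uses many stations in series, and the logarithm may be absent for
client/server networks. It is also natural to ask whether a uniform
bound holds for ordinary servers whose mean residual service times
are bounded by a fixed multiple of their means.

\end{document}
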